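\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Exact Eigenvalue Statistics and Capacity for Kronecker-Correlated Nakagami-Hoyt Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nakagami-$q$ (Hoyt) fading is studied in multiple-input multiple-output (MIMO) channels with any number of antennas, Kronecker correlation at both ends, and antenna-dependent fading parameters of product form. For $q>0$ the marginal density of eigenvalues is obtained as a geometrically convergent series, each term of which is a finite sum of residues. The joint density and all correlation functions are given as Laguerre series with explicit coefficients. An exact formula for the ergodic capacity follows. For a common parameter $q$, the capacity is proved to increase strictly with $q$, at every signal-to-noise ratio, if the correlation at one of the two ends is real. A $2\times2$ example shows that Hoyt fading can have larger capacity than Rayleigh fading when both correlations are complex.
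\end{abstract}

\begin{IEEEkeywords}
Channel capacity, correlated Wishart matrices, Hoyt distribution, Laguerre crossover ensemble, MIMO channels, zonal polynomials.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} rate that a multi-antenna link can support is governed by the eigenvalues of $H^\dag H$, where $H$ is the channel matrix \cite{Tel}. The basic model takes the entries of $H$ to be independent and identically distributed (iid) circular Gaussians. Closely spaced antennas violate the independence. Nakagami-$q$ or Hoyt fading \cite{Hoyt} violates the circularity, since its two quadrature components have unequal powers.

Each effect has been treated exactly on its own. For iid Hoyt fading, the $2\times2$ channel was solved by Fraidenraich, L\'ev\^eque and Cioffi \cite{FLC}. Kumar and Pandey \cite{KP} obtained the joint probability density (JPD) of the eigenvalues, all correlation functions and the level density in every dimension. They observed numerically that capacity falls as $q$ decreases, and they posed the extension to correlated channels as a problem. Ordered eigenvalues of the same iid ensemble were studied later in \cite{MP,Rev}.

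For correlated channels, exact results are available at the two extreme values of $q$. At $q=1$ (Rayleigh fading), the level density with correlation at both ends is due to Simon and Moustakas \cite{SM}, and the capacity is treated in \cite{SMM,SWLC}. At $q=0$ with real correlations, supersymmetry gives the level density through twofold integrals for one correlated end \cite{RKGZ} and fourfold integrals for two \cite{WWG}. For intermediate $q$, the effect of non-circularity on the mutual information is known in the limit of large arrays \cite{HKNS,ZS}. We know of no exact result for arrays of arbitrary size that combines correlation with $0<q<1$.

This paper supplies such results. We allow arbitrary Kronecker correlation at both ends, and we let the non-circularity of a path be a product of factors attached to its two antennas. The main results are the level density, the ergodic capacity, and a theorem on the dependence of the capacity on $q$. The level density of \cite{KP} is recovered as a special case. Our JPD and higher correlation functions are convergent series; we do not obtain for them the Pfaffian form of the iid case.

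Correlation destroys the invariance on which the Brownian motion method of \cite{KP} relies. We work instead with averages of Schur polynomials. Their computation through the symmetric and hyperoctahedral groups is classical for real and complex Wishart matrices \cite{HSS,GLM,Mac}. The observation used here is that the level density involves only hook representations, and that in each of them, at each order in the non-circularity, an end of the link is described by just two numbers. We evaluate these by an exterior algebra version of the supervector integrals of \cite{RKGZ,WWG}.

Section~\ref{model} defines the model. Section~\ref{eig} gives the eigenvalue statistics, Section~\ref{cap} treats the capacity, and Section~\ref{conc} concludes. The proofs are in Appendices A to E.

\section{Correlated Nakagami-$q$ Fading}\label{model}

There are $N_t$ transmitting and $N_r$ receiving antennas. Put $N=\min(N_t,N_r)$ and $M=\max(N_t,N_r)$. Fix numbers $b,\xi_l,\eta_{l'}\in[0,1]$. Let $G$ be an $N_r\times N_t$ matrix whose entries have mutually independent zero-mean Gaussian real and imaginary parts, with
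\begin{equation}
\E(\mathrm{Re}\,G_{ll'})^2=\frac{1+b\xi_l\eta_{l'}}2,\qquad
\E(\mathrm{Im}\,G_{ll'})^2=\frac{1-b\xi_l\eta_{l'}}2 .
\end{equation}
When all $\xi_l=\eta_{l'}=1$, the entries have a common Hoyt parameter $q$, and
\begin{equation}
b=\frac{1-q^2}{1+q^2}.
\end{equation}
This is the quantity $e^{-\tau}$ of \cite{KP}. The channel matrix is
\begin{equation}
H=AGB^T,
\end{equation}
where $A$ and $B$ are arbitrary invertible complex matrices. Viewed as a vector in $\mathbb C^{N_r}\otimes\mathbb C^{N_t}$, it has covariance $R\otimes T$ and pseudo-covariance $b\,P\otimes Q$, where
\begin{equation}
R=AA^\dag,\quad P=A\diag(\xi)A^T,\qquad T=BB^\dag,\quad Q=B\diag(\eta)B^T .
\end{equation}
The usual Kronecker model has $A=R^{1/2}$, $B=T^{1/2}$ and a common $q$. In that model $P=R$ if $R$ is real, and $Q=T$ if $T$ is real.

Let $W$ be whichever of $H^\dag H$ and $HH^\dag$ is $N\times N$, with eigenvalues $\lambda_1,\dots,\lambda_N$. Replacing $A$ by $UA$, with $U$ unitary, leaves these unchanged and sends $(R,P)$ to $(URU^\dag,UPU^T)$. The same applies to $B$. We may therefore take
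\[
R=\diag(r_1,\dots,r_{N_r}),\qquad T=\diag(t_1,\dots,t_{N_t}).
\]
If $P=R$, then $R$ is real and $U$ can be chosen real, so the relation $P=R$ is preserved. The same holds for $Q=T$.

Throughout, a tilde means that a quantity defined from $(R,P)$ is to be formed from $(T,Q)$ instead. A bar denotes entrywise conjugation, $(x)_k$ is the rising factorial, $[z^k]$ extracts a Taylor coefficient, and
\[
w_k=4^k(k!)^2 .
\]

\section{Eigenvalue Statistics of the MIMO Channel}\label{eig}

We begin with the JPD. The orthonormal Laguerre functions are
\begin{equation}
\varphi_n(\lambda)=\big(\lambda^{M-N}e^{-\lambda}\big)^{1/2}\sum_{l=0}^n\gamma_{n,l}\lambda^l,\qquad
\gamma_{n,l}=\frac{(-1)^{n-l}\sqrt{n!\,(n+M-N)!}}{(n-l)!\,l!\,(l+M-N)!},
\end{equation}
and $\gamma_{n,l}=0$ for $l>n$. For a partition $\mu$ with at most $N$ parts, put
\[
\Delta_\mu=\det[\varphi_{\mu_l+N-l}(\lambda_{l'})]_{l,l'=1}^N,\qquad [x]_\mu=\prod_l(x-l+1)_{\mu_l}.
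\]
We write $s_\mu$ for the Schur polynomial. We write $J_\kappa$ for the zonal polynomial, normalized so that $(\tr X)^{|\kappa|}$ has coefficient one in the power sum expansion of $J_\kappa(X)$.

Let $|\mu|=n$. Let $\pi_\mu$ be the irreducible real orthogonal representation of the symmetric group $S_n$ indexed by $\mu$, and let $U_\sigma$ permute the factors of $(\mathbb C^{N_r})^{\otimes n}$. Write $\mathsf p$ for $P$ viewed as a vector in $(\mathbb C^{N_r})^{\otimes2}$. For $2k\le n$ define
\begin{equation}\label{F}
F_{\mu,k}=\sum_{\sigma\in S_n}\tr(\mathcal O_kU_\sigma)\,\pi_\mu(\sigma)^{-1},\qquad
\mathcal O_k=R^{\otimes(n-2k)}\otimes(\mathsf p\mathsf p^\dag)^{\otimes k}.
\end{equation}
Appendix A shows that
\begin{equation}\label{schur}
\E\, s_\mu(W)=\sum_{2k\le n}\frac{b^{2k}}{(n-2k)!\,w_k}\tr\big(F_{\mu,k}\tilde F_{\mu,k}^T\big).
\end{equation}
The $n$-level correlation function $\mathcal R_n$ is $N!/(N-n)!$ times the joint density of $n$ unordered eigenvalues.

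\begin{theorem}\label{T1}
Let $b<1$, and scale $H$ so that $\|R\|\,\|T\|\le1$ in operator norm. Put
\begin{equation}\label{dmu}
d_\mu=\Big(\prod_{l=0}^{N-1}\gamma_{l,l}\Big)^{-1}\sum_{\nu\subseteq\mu}\det[\gamma_{\mu_l+N-l,\;\nu_{l'}+N-l'}]_{l,l'=1}^N\;\E\, s_\nu(W).
\end{equation}
Then the JPD and the correlation functions are the $L^1$-convergent series
\begin{align}
p(\{\lambda\})&=\frac1{N!}\sum_\mu d_\mu\,\Delta_\emptyset\Delta_\mu,\label{jpd}\\
\mathcal R_n&=\sum_\mu d_\mu\sum_{L,L'}(-1)^{\sum L+\sum L'}
\det[\varphi_{N-l}(\lambda_i)]_{l\in L,\,i\le n}\,
\det[\varphi_{\mu_l+N-l}(\lambda_i)]_{l\in L',\,i\le n}.\label{Rn}
\end{align}
Here $L,L'$ run over the $n$-subsets of $\{1,\dots,N\}$ for which $\{N-l:l\notin L\}=\{\mu_l+N-l:l\notin L'\}$.

If $R$ and $T$ are identity matrices, then $d_\mu=0$ unless all parts of $\mu$ are even, and
\begin{equation}\label{zonal}
d_{2\kappa}=b^{2|\kappa|}\,\frac{J_\kappa(P\bar P)\,J_\kappa(Q\bar Q)}{\sqrt{[M]_{2\kappa}[N]_{2\kappa}}}.
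\end{equation}
\end{theorem}

For $n=1$, the nonempty partitions that contribute to (\ref{Rn}) are the hooks. A hook with even parts has one row. Hence, for $R=I$ and $T=I$,
\begin{equation}\label{white}
\mathcal R_1(\lambda)=\sum_{l=0}^{N-1}\varphi_l(\lambda)^2+\varphi_{N-1}(\lambda)\sum_{k\ge1}d_{(2k)}\,\varphi_{N-1+2k}(\lambda).
\end{equation}
In the iid case we use $J_{(k)}(I_N)=2^k(N/2)_k$, and the second term becomes
\[
\frac{\Gamma(N)}{\Gamma(M)}\lambda^{M-N}e^{-\lambda}L^{(M-N)}_{N-1}(\lambda)\sum_{k\ge1}b^{2k}\frac{(N/2)_k}{((M+1)/2)_k}L^{(M-N)}_{N-1+2k}(\lambda).
\]
By the duplication formula, this is the crossover term in the level density of \cite{KP} at unit power.

For correlated channels the sums over partitions and permutations in the level density can also be carried out. Let $g=\diag(g_1,\dots,g_{N_r})$, and define the homogeneous polynomials
\begin{equation}\label{h}
h_k(g)=[z^k]\det(I-z\,gPg\bar P)^{-1/2}
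\end{equation}
of degree $2k$. Let $D_l=g_l\,\partial/\partial g_l$. For $j\ge0$ put $c_l=r_l\,e_j(\{r_{l'}\}_{l'\ne l})$, where $e_j$ is the elementary symmetric polynomial; the dependence of $c_l$ on $j$ is suppressed. For $k\ge1$ define
\begin{align}
X_{kj}(s)&=\det g\,\sum_l c_l\,g_l\,(1+D_l)h_k(g),\label{X}\\
Z_{kj}(s)&=\frac{\det g}{2k}\sum_l c_l\,D_lh_k(g),\label{Z}\\
Y_{kj}(s)&=X_{kj}(s)-\Big(s\frac{d}{ds}+2k+j+1\Big)Z_{kj}(s),\label{Y}
\end{align}
where $g_l=1/(1+sr_l)$ is substituted in (\ref{X}) and (\ref{Z}) after differentiating. Also put
\[
S_j(s)=\frac{\sum_{l>j}e_l(R)\,s^{l-j-1}}{\det(I+sR)},\qquad
K_{kj}(s,\tilde s)=X_{kj}(s)\tilde Z_{kj}(\tilde s)+Z_{kj}(s)\tilde Y_{kj}(\tilde s).
\]
All these functions are rational. The symbols $\Res_s$ and $\Res_{\tilde s}$ denote the sums of residues at the distinct points $s=-1/r_l$ and $\tilde s=-1/t_l$. Finally, $E_{j+1}(x)=\int_1^\infty y^{-j-1}e^{-xy}dy$ is the exponential integral.

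\begin{theorem}\label{T2}
For every channel of Section~\ref{model} with $b<1$, the level density is $\mathcal R_1(\lambda)=\sum_{k\ge0}b^{2k}\varrho_k(\lambda)$, where
\begin{equation}\label{rho0}
\varrho_0(\lambda)=-\frac{d}{d\lambda}\sum_{j=0}^{N-1}\frac{(-1)^jj!}{\lambda^j}\Res_s\Res_{\tilde s}\,S_j(s)\tilde S_j(\tilde s)e^{-\lambda s\tilde s}
\end{equation}
and, for $k\ge1$,
\begin{equation}\label{rhok}
\varrho_k(\lambda)=w_k\sum_{j=0}^{N-1}\frac{(-1)^jj!}{\lambda^{2k+j+1}}\Res_s\Res_{\tilde s}\,K_{kj}(s,\tilde s)\Big[e^{-\lambda s\tilde s}+2k\,E_{j+1}(\lambda s\tilde s)\Big].
\end{equation}
The series converges geometrically in $L^1$, uniformly in $A,B,\xi,\eta$, because
\begin{equation}\label{bound}
\int_0^\infty|\varrho_k(\lambda)|\,d\lambda\le N\binom{MN+2k-1}{2k}^{1/2}.
\end{equation}
\end{theorem}

The term $\varrho_0$ is the known Rayleigh density \cite{SM,WWG}. The eigenvalues of $R$ and $T$ need not be distinct. The mean eigenvalue distribution at $b=1$ is the weak limit of the series as $b\uparrow1$. As a simple check, the scalar channel with $R=T=P=Q=1$ has $K_{10}=\frac34(1+s)^{-4}(1+\tilde s)^{-3}$. Then (\ref{rhok}) gives $\varrho_1=\frac14e^{-\lambda}(\lambda^2-4\lambda+2)$, in agreement with (\ref{white}).

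\section{Shannon Channel Capacity}\label{cap}

Suppose that the receiver knows $H$, the noise has unit variance, and the antennas transmit independently with power $\rho>0$ each. As in \cite{KP}, we call the resulting rate the ergodic capacity. In nats it is
\begin{equation}
\mathcal C(b)=\E\ln\det(I+\rho W).
\end{equation}
The Rayleigh value $\mathcal C(0)$ is known \cite{SMM,SWLC}. For $F=X_{kj}$ or $Z_{kj}$, let $\check F(a)=\Res_sF(s)e^{sa}$ be the inverse Laplace transform. It is a finite sum of polynomials times exponentials.

\begin{theorem}\label{T3}
For every channel of Section~\ref{model} with $b<1$,
\begin{equation}\label{C}
\mathcal C(b)=\mathcal C(0)-\sum_{k\ge1}\mathcal C_k\,b^{2k},\qquad
\mathcal C_k=w_k\,\rho^{2k}\sum_{j=0}^{N-1}j!\int_\rho^\infty y^j\,\mathcal I_{kj}(y)\,dy,
\end{equation}
where
\begin{equation}\label{I}
\mathcal I_{kj}(y)=\int_0^\infty\big[\check X_{kj}(a)\tilde Z_{kj}(ya)+\check Z_{kj}(a)\tilde Y_{kj}(ya)\big]\,da .
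\end{equation}
\end{theorem}

Three of the four functions in (\ref{I}) are always nonnegative. The sign of the fourth depends on only one end of the link, which leads to the next result.

\begin{theorem}\label{T4}
(i) Let $P,Q\ne0$, and suppose that at least one of the conditions $P=R$, $Q=T$, $R\propto I$, $T\propto I$ holds. Then $\mathcal C_k>0$ for all $k\ge1$ and $\rho>0$, and (\ref{C}) also holds at $b=1$. In particular, $\mathcal C$ is a strictly decreasing concave function of $b^2\in[0,1]$.

(ii) The condition in (i) cannot be omitted. Take $N_t=N_r=2$, a common $q<1$, and $A=B=R^{1/2}$, where
\[
R=\frac12\begin{pmatrix}1+\epsilon&\mathrm i(1-\epsilon)\\-\mathrm i(1-\epsilon)&1+\epsilon\end{pmatrix}.
\]
If $\ln(1+\rho)>3e$, then $\mathcal C(b)>\mathcal C(0)$ for all sufficiently small $\epsilon>0$.
\end{theorem}

Thus, in the usual Kronecker model, the capacity increases strictly with $q$ as soon as one correlation matrix is real, whatever the other may be. The iid case proves the behaviour observed numerically in \cite{KP}. Under (i), positivity of the coefficients also gives
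\[
0\le\mathcal C(0)-\mathcal C(b)\le b^2\,[\mathcal C(0)-\mathcal C(1)].
\]
An invertible precoder changes only $B$, and a singular precoder is a limit of invertible ones. Hence, if $P=R$ or $R\propto I$, the rate is nonincreasing in $b$ for every fixed input covariance. So is its supremum over input covariances under a power constraint.

\section{Conclusion}\label{conc}

We have extended the exact eigenvalue statistics of the iid Hoyt channel to Kronecker-correlated channels with antenna-dependent fading parameters of product form. The capacity formula shows that non-circularity is harmful when one end has real correlation and a common fading parameter, or is uncorrelated with equal powers. It can be helpful when both correlations are complex. Channels with a line of sight or with keyholes are not covered. It would also be useful to have residue formulas like (\ref{rhok}) for the higher correlation functions.

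\appendices

\section{Expansion About Rayleigh Fading and Schur Averages}

For $|\beta|<1$, the density of $\mathcal N(0,1+\beta)$ relative to $\mathcal N(0,1)$ is square integrable and has the Hermite expansion $\sum_l(\beta/2)^l\mathrm{He}_{2l}(x)/l!$. The $l$th term has squared norm $\beta^{2l}(1/2)_l/l!$. Multiply these expansions over the $2MN$ real coordinates of $G$. The density of $G$ relative to its law at $b=0$ is then $\sum_nb^n\mathcal H_n$, where $\mathcal H_n$ is a polynomial of degree at most $2n$ that does not depend on $b$, and
\[
\E_0\mathcal H_n^2\le[z^n](1-z)^{-MN}=\binom{MN+n-1}{n}.
\]
Here $\E_0$ is the expectation at $b=0$. The map $G\mapsto\mathrm iG$ reverses the sign of $b$ and fixes $W$. So, whenever $\E_0|f(W)|^2<\infty$,
\begin{equation}\label{herm}
\E f(W)=\sum_{k\ge0}b^{2k}\,\E_0[f(W)\mathcal H_{2k}].
\end{equation}
We \emph{define} $\varrho_k$ by $\int f\varrho_k\,d\lambda=\E_0[\mathcal H_{2k}\sum_lf(\lambda_l)]$. Then $\mathcal R_1=\sum_kb^{2k}\varrho_k$. The Cauchy-Schwarz inequality gives (\ref{bound}), and also $\int e^{\delta\lambda}|\varrho_k|\,d\lambda<\infty$ for small $\delta>0$.

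We next prove (\ref{schur}). Write $\mathsf h$ for $H$ as a vector, and let $m=n-2k$. Consider the Wick pairings of $n$ copies of $\mathsf h$ and $n$ copies of $\bar{\mathsf h}$. The number with exactly $k$ pairs inside each group is $[n!/(m!\,2^kk!)]^2\,m!$. Therefore
\[
\E(\mathsf h\mathsf h^\dag)^{\otimes n}=\sum_k\frac{(n!)^2b^{2k}}{m!\,w_k}\,\mathcal S(\mathcal O_k\otimes\tilde{\mathcal O}_k)\mathcal S,\qquad
\mathcal S=\frac1{n!}\sum_\sigma U_\sigma\otimes\tilde U_\sigma .
\]
With $\chi_\mu=\tr\pi_\mu$, the Frobenius formula reads
\[
s_\mu(W)=\frac1{n!}\sum_{\sigma'}\chi_\mu(\sigma')\tr\big[(U_{\sigma'}\otimes I)(\mathsf h\mathsf h^\dag)^{\otimes n}\big].
\]
The operator $\sum\chi_\mu(\sigma')U_{\sigma'}\otimes I$ commutes with the projection $\mathcal S$. Hence the coefficient of $b^{2k}$ in $\E s_\mu(W)$ is
\[
\frac1{m!\,w_k}\sum_{\sigma,\sigma'}\chi_\mu(\sigma')\tr(\mathcal O_kU_{\sigma'\sigma})\tr(\tilde{\mathcal O}_k\tilde U_\sigma).
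\]
Since $\pi_\mu$ is real orthogonal, this is the coefficient stated in (\ref{schur}).

We record two symmetries that follow from (\ref{F}). Let $S_m$ permute the first $m$ positions. Let $\mathcal B_k$ be the hyperoctahedral group, which permutes the last $2k$ positions and preserves their division into consecutive pairs. Since $P=P^T$,
\begin{equation}\label{sym}
F_{\mu,k}\text{ commutes with }\pi_\mu(S_m),\qquad
\pi_\mu(\sigma)F_{\mu,k}=F_{\mu,k}\pi_\mu(\sigma)=F_{\mu,k}\quad(\sigma\in\mathcal B_k).
\end{equation}

\section{JPD and Correlation Functions: Proof of Theorem~\ref{T1}}

The real covariance matrix of $H$ has eigenvalues in $(0,(1+b)/2]$, and $(1+b)/2<1$. The iid Rayleigh law of unit power has real covariance $I/2$. The density of $H$ relative to that law is therefore square integrable. So is its conditional expectation given the eigenvalues, which is $p/p_0$ with $p_0=\Delta_\emptyset^2/N!$.

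The symmetric polynomials $\Delta_\mu/\Delta_\emptyset$ form an orthonormal basis of the symmetric functions in $L^2(p_0)$, because the $\varphi_n$ are complete. Expanding $p/p_0$ gives (\ref{jpd}), with $d_\mu=\E[\Delta_\mu/\Delta_\emptyset]$ and with convergence in $L^1$. The Cauchy-Binet formula and the bialternant formula for $s_\nu$ turn this into (\ref{dmu}). To obtain (\ref{Rn}), expand both determinants along their first $n$ columns and integrate the remaining variables using orthonormality.

Now let $R=I$, $T=I$ and $|\mu|=n$. Take a polynomial in $H,\bar H$ of degree less than $2n$ and average it over left and right unitary rotations. The result is a symmetric polynomial in the eigenvalues of degree less than $n$, so it is orthogonal to $\Delta_\mu/\Delta_\emptyset$. By (\ref{herm}), $d_\mu$ contains only powers $b^{2k}$ with $2k\ge n$. By (\ref{schur}) and (\ref{dmu}), its degree in $b$ is at most $n$, and only $\nu=\mu$ can reach that degree. So $d_\mu=0$ for odd $n$, and for $n=2k$,
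\[
d_\mu=\frac{b^{2k}\tr(F_{\mu,k}\tilde F_{\mu,k}^T)}{w_k\sqrt{[M]_\mu[N]_\mu}}.
\]

We use the following facts from \cite[Sec.~VII.2]{Mac}. The representation $\pi_\mu$ has a $\mathcal B_k$-fixed unit vector $v$ exactly when $\mu=2\kappa$. The fixed space is then one-dimensional, and
\[
J_\kappa(X)=\frac1{2^kk!}\sum_{\sigma\in S_{2k}}\langle v,\pi_\mu(\sigma)v\rangle\prod_l\tr X^{\nu_l(\sigma)}.
\]
Here $2\nu_l(\sigma)$ are the cycle lengths of the graph formed by the standard pairing and its image under $\sigma$. Contracting indices around these cycles gives $\tr(\mathcal O_kU_\sigma)=\prod_l\tr(P\bar P)^{\nu_l(\sigma)}$. By (\ref{sym}), $F_{\mu,k}$ therefore vanishes unless $\mu=2\kappa$, in which case it equals $2^kk!\,J_\kappa(P\bar P)\,vv^T$. This proves (\ref{zonal}).

\section{Hook Representations and Moments}

Let $M_{n,k}=\int\lambda^n\varrho_k\,d\lambda$. By (\ref{herm}), this is the coefficient of $b^{2k}$ in $\E\tr W^n$. It vanishes for $n<2k$. For a function analytic at zero, write $F^{[i]}=(-d/ds)^iF(0)$.

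\begin{lemma}\label{L1}
For $k\ge1$ and $m=n-2k\ge1$,
\begin{equation}\label{mom}
\frac mn\,M_{n,k}=w_k\sum_{i+j=m-1}\frac{(-1)^jj!}{i!}\Big(X_{kj}^{[i]}\tilde Z_{kj}^{[i]}+Z_{kj}^{[i]}\tilde Y_{kj}^{[i]}\Big).
\end{equation}
\end{lemma}

The terms with $j\ge N$ vanish, because all $c_l$ then vanish at one end. The proof has four steps.

\emph{1) Reduction to two numbers.} We have $\tr W^n=\sum_j(-1)^js_{(n-j,1^j)}(W)$. The hook $(n-j,1^j)$ is realized on the exterior power $\Lambda^j(\mathbf 1^\perp)$, where $\mathbf 1=(1,\dots,1)\in\mathbb R^n$. Let $F$ be the operator (\ref{F}) formed with the permutation representation $\pi$ on the whole exterior algebra of $\mathbb R^n$.

Let $\mathbf e$ and $\mathbf f$ be the indicator vectors of the first $m$ and the last $2k$ positions. Put $\mathbf d=2k\,\mathbf e-m\,\mathbf f$. Let $V$ be the space of vectors supported on the first $m$ positions whose coordinates sum to zero.

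A form is fixed by a reflection exactly when its contraction with the normal vector vanishes. Apply this first to the transpositions within pairs, and then to the exchanges of two pairs, which act as reflections on the vectors that are constant on each pair. It follows that the $\mathcal B_k$-fixed forms make up the exterior algebra of $V\oplus\mathbb R\mathbf e\oplus\mathbb R\mathbf f$. The fixed part of $\Lambda^j(\mathbf 1^\perp)$ is thus
\[
\Lambda^jV\;\oplus\;\mathbf d\wedge\Lambda^{j-1}V .
\]
The nonzero summands are inequivalent, absolutely irreducible representations of $S_m$. By (\ref{sym}) and Schur's lemma, $F$ vanishes on the orthogonal complement of the fixed part and is scalar on each summand. For $0\le j\le m-1$, let $x_j$ be the scalar on $\Lambda^jV$ and $y_j$ the scalar on $\mathbf d\wedge\Lambda^jV$. Put $z_j=(x_j-y_j)/n$. Then (\ref{schur}) gives
\begin{equation}\label{two}
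M_{n,k}=\frac1{m!\,w_k}\sum_{j}(-1)^j\binom{m-1}{j}(x_j\tilde x_j-y_j\tilde y_j),\qquad
x_j\tilde x_j-y_j\tilde y_j=n(x_j\tilde z_j+z_j\tilde y_j).
\end{equation}

Fix a unit form $\omega\in\Lambda^jV$. The map $\omega\mapsto\mathbf 1\wedge\omega$ commutes with $S_n$, so $F(\mathbf 1\wedge\omega)=x_j\mathbf 1\wedge\omega$. Also $\mathbf e=(m\mathbf 1+\mathbf d)/n$, $\mathbf f=(2k\mathbf 1-\mathbf d)/n$ and $|\mathbf d|^2=2kmn$. Hence
\begin{equation}\label{elem}
\langle\omega,F\omega\rangle=x_j,\qquad\langle\mathbf e\wedge\omega,F(\mathbf f\wedge\omega)\rangle=2km\,z_j .
\end{equation}

\emph{2) Gaussian representation.} Let $u$ be a standard circular Gaussian vector in $\mathbb C^{N_r}$. For an $\ell$-form $\zeta$ with antisymmetric coefficients $\zeta_{\nu_1\dots\nu_\ell}$, define
\[
\Psi(\zeta;v_1,\dots,v_\ell)=\sum_{\nu_1,\dots,\nu_\ell\ \mathrm{distinct}}\zeta_{\nu_1\dots\nu_\ell}\;u\otimes\cdots\otimes v_1\otimes\cdots\otimes v_\ell\otimes\cdots\otimes u,
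\]
where $v_1,\dots,v_\ell$ occupy positions $\nu_1,\dots,\nu_\ell$ and $u$ fills the other $n-\ell$ positions. For $L\subseteq\{1,\dots,N_r\}$, let $\varepsilon_L$ be the ordered list of the corresponding standard basis vectors. For real $\ell$-forms,
\begin{equation}\label{gauss}
\langle\zeta',F\zeta\rangle=\E\sum_{|L|=\ell}\Psi(\zeta';\varepsilon_L)^\dag\,\mathcal O_k\,\Psi(\zeta;\varepsilon_L).
\end{equation}
Indeed, take $\zeta,\zeta'$ to be basis forms. Wick's formula sums over all bijections between the positions filled by $u$. The sum over $L$ gives the signed sum over bijections between the other positions. Thus
\[
\E\sum_L\Psi(\zeta;\varepsilon_L)\Psi(\zeta';\varepsilon_L)^\dag=\sum_\sigma\langle\zeta,\pi(\sigma)\zeta'\rangle U_\sigma,
\]
and taking the trace against $\mathcal O_k$ gives (\ref{gauss}).

For forms supported on the first $m$ positions, let $\Psi_m$ be the same construction with $m$ tensor factors. Put $a=u^\dag Ru$. The map $\Psi_m$ is alternating in the vectors, and its definition gives two rules.
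\begin{itemize}
\item[(a)] $\Psi_m(\zeta;u,v_2,\dots,v_\ell)=\Psi_m(\iota\zeta;v_2,\dots,v_\ell)$, where $\iota$ is contraction with $\mathbf e$.
\item[(b)] If $u^\dag Rv_l=u^\dag Rv'_l=0$ for all $l$, then
\[
\Psi_m(\zeta';v')^\dag R^{\otimes m}\Psi_m(\zeta;v)=\ell!\,a^{m-\ell}\langle\zeta',\zeta\rangle\det[v_l'^\dag Rv_{l'}]
\]
when both forms have degree $\ell$. The left side is zero when the degrees differ.
\end{itemize}
Split each basis vector as $\varepsilon_l=\varepsilon_l^\perp+(r_l\bar u_l/a)\,u$, so that $u^\dag R\varepsilon_l^\perp=0$. The matrix $[\varepsilon_l^{\perp\dag}R\,\varepsilon_{l'}^\perp]$ is $R_u=R-Ruu^\dag R/a$. Finally, put
\[
\phi(u)=(\mathsf p^{\otimes k})^\dag u^{\otimes2k}=(u^T\bar Pu)^k=\sum_{|\alpha|=2k}\phi_\alpha u^\alpha .
\]

\emph{3) Evaluation.} Let $i=m-1-j$, and write $R[L]$ for a principal submatrix. Since $\iota\omega=0$, rule (a) lets us replace each $\varepsilon_l$ by $\varepsilon_l^\perp$ in $\Psi_m(\omega;\cdot)$. Also
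\[
a\det R_u[L]=\det R[L]\sum_{l\notin L}r_l|u_l|^2 .
\]
Rule (b) and (\ref{gauss}) now give
\begin{equation}\label{xj}
x_j=j!\,\E\Big[a^i|\phi|^2\sum_lc_l|u_l|^2\Big].
\end{equation}

For the second element in (\ref{elem}), let $|L|=j+1$. Let $\vartheta_l=\pm1$ be the sign incurred by moving $l$ to the front of $L$. Since $\iota(\mathbf e\wedge\omega)=m\omega$,
\[
\Psi_m(\mathbf e\wedge\omega;\varepsilon_L)=\Psi_m(\mathbf e\wedge\omega;\varepsilon^\perp_L)+\frac ma\sum_{l\in L}\vartheta_l\,r_l\bar u_l\,\Psi_m(\omega;\varepsilon^\perp_{L\setminus l}).
\]
Contracting the last $2k$ factors of $\Psi(\mathbf f\wedge\omega;\varepsilon_L)$ with $(\mathsf p^{\otimes k})^\dag$ gives
\[
\sum_{l'\in L}\vartheta_{l'}\,(\partial_{l'}\phi)\,\Psi_m(\omega;\varepsilon^\perp_{L\setminus l'}).
\]
By rule (b), the term of (\ref{gauss}) indexed by $L$ is therefore
\[
m\,j!\,a^i\,\bar\phi\sum_{l,l'\in L}(\partial_{l'}\phi)\,\adj(R_u[L])_{l'l}\,r_lu_l .
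\]
The columns of $R_u[L]$ and $R[L]$ differ by multiples of the vector $(r_lu_l)_{l\in L}$. By Cramer's rule, their adjugates agree on that vector, so the sum over $l$ equals $\det R[L]\,u_{l'}$. Summing over $L$ and averaging over the phases of the $u_l$, we obtain
\begin{equation}\label{zj}
z_j=\frac{j!}{2k}\E\Big[a^i\bar\phi\sum_lc_lu_l\partial_l\phi\Big]
=\frac{j!}{2k}\sum_\alpha|\phi_\alpha|^2\Big(\sum_lc_l\alpha_l\Big)\E\big[a^i|u^\alpha|^2\big].
\end{equation}

\emph{4) Generating functions.} For positive $g_l$, Takagi's factorization gives a unitary change of variables that turns $u^Tg^{1/2}\bar Pg^{1/2}u$ into $\sum_l\sigma_lu_l^2$, where the $\sigma_l^2$ are the eigenvalues of $gPg\bar P$. Hence
\begin{equation}\label{hpos}
\sum_\alpha\alpha!\,|\phi_\alpha|^2g^\alpha=\E|\phi(g^{1/2}u)|^2
=\sum_{|\beta|=k}\Big(\frac{k!}{\beta!}\Big)^2(2\beta)!\,\sigma^{2\beta}=w_kh_k(g).
\end{equation}
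With $g_l=1/(1+sr_l)$ we have $\E[e^{-sa}|u^\alpha|^2]=\alpha!\,g^\alpha\det g$. So (\ref{X}) and (\ref{Z}) become
\begin{equation}\label{lap}
w_kX_{kj}(s)=\E\Big[e^{-sa}|\phi|^2\sum_lc_l|u_l|^2\Big],\qquad
w_kZ_{kj}(s)=\frac1{2k}\sum_\alpha|\phi_\alpha|^2\Big(\sum_lc_l\alpha_l\Big)\E\big[e^{-sa}|u^\alpha|^2\big].
\end{equation}
Comparison with (\ref{xj}) and (\ref{zj}) gives $x_j=j!\,w_kX^{[i]}_{kj}$ and $z_j=j!\,w_kZ^{[i]}_{kj}$. Since $n=i+2k+j+1$, definition (\ref{Y}) gives $y_j=x_j-nz_j=j!\,w_kY^{[i]}_{kj}$. Substitution in (\ref{two}) proves Lemma~\ref{L1}.

\section{Proofs of Theorems~\ref{T2} and~\ref{T3}}

\begin{lemma}\label{L2}
Let $F$ and $\tilde F$ be rational functions with poles only at the points $-1/r_l$ and $-1/t_l$ respectively. Suppose both are $O(|s|^{-d})$ at infinity, with $d\ge1$. Put $\psi(\lambda)=\Res_s\Res_{\tilde s}F(s)\tilde F(\tilde s)e^{-\lambda s\tilde s}$. Then $\psi$ decays exponentially and is $O(\lambda^{d-1})$ at zero. For integers $i$ and for $y>0$,
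\[
\int_0^\infty\lambda^i\psi\,d\lambda=\begin{cases}F^{[i]}\tilde F^{[i]}/i!,&i\ge0,\\0,&-d<i<0,\end{cases}
\qquad
\int_0^\infty\frac{\psi\,d\lambda}{1+y\lambda}=\int_0^\infty\check F(a)\tilde F(ya)\,da .
\]
\end{lemma}

\begin{IEEEproof}
Write the residues as integrals over circles so small that $\mathrm{Re}(s\tilde s)>0$. This gives the exponential decay. The decay of $F$ gives $\Res_s s^lF(s)=0$ for $0\le l\le d-2$, and hence the behaviour at zero. For $\mathrm{Re}\,v>-1$,
\[
\int_0^\infty\lambda^v\psi\,d\lambda=\Gamma(v+1)\,\Res_s\big[(-s)^{-v-1}F(s)\big]\,\Res_{\tilde s}\big[(-\tilde s)^{-v-1}\tilde F(\tilde s)\big],
\]
and this continues analytically to $\mathrm{Re}\,v>-d$. At $v=i\ge0$, the first sum of residues is minus the residue at $s=0$, namely $F^{[i]}/i!$, and likewise for the second. At an integer $-d<i<0$, both sums vanish while $\Gamma$ has only a simple pole.

For the last identity, write $\psi(\lambda)=\Res_{\tilde s}\tilde F(\tilde s)\check F(-\tilde s\lambda)$. We have
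\[
\int_0^\infty\frac{\check F(-\tilde s\lambda)}{1+y\lambda}\,d\lambda=\int_0^\infty\frac{\check F(a)}{ya-\tilde s}\,da
\]
for $\tilde s<0$ by substitution, and for $\mathrm{Re}\,\tilde s<0$ by analyticity. Finally, $\Res_{\tilde s}\tilde F(\tilde s)/(ya-\tilde s)=\tilde F(ya)$.
\end{IEEEproof}

\emph{Proof of Theorem~\ref{T2}.} In view of Appendix A, it remains to identify $\varrho_k$. Let $\mathcal N_k(\lambda)=\int_\lambda^\infty\varrho_k$, so that $\int\lambda^{n-1}\mathcal N_k\,d\lambda=M_{n,k}/n$ for $n\ge1$. We use the fact that a signed density with a finite absolute exponential moment is determined by its moments.

For $k=0$, the Frobenius formula gives $F_{\mu,0}=n!\,s_\mu(R)\,I/\dim\pi_\mu$. For the hook $\mu=(i+1,1^j)$ we have $n!/\dim\pi_\mu=n\,i!\,j!$. Thus
\[
\frac{M_{n,0}}n=\sum_{i+j=n-1}(-1)^j\,i!\,j!\,s_{(i+1,1^j)}(R)\,s_{(i+1,1^j)}(T).
\]
Pieri's rule gives $\sum_i(-s)^is_{(i+1,1^j)}(R)=S_j(s)$, which is $O(|s|^{-j-1})$. By Lemma~\ref{L2} with $d=j+1$, the sum in (\ref{rho0}) has the same moments as $\mathcal N_0$. This proves (\ref{rho0}).

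For $k\ge1$, let $\psi_{kj}(\lambda)=\Res_s\Res_{\tilde s}K_{kj}\,e^{-\lambda s\tilde s}$. Lemma~\ref{L2} applies to both terms of $K_{kj}$ with $d=N+2k$. We claim that
\begin{equation}\label{ode}
\lambda\varrho_k-2k\,\mathcal N_k=w_k\sum_{j=0}^{N-1}(-1)^jj!\,\lambda^{-2k-j}\psi_{kj}(\lambda).
\end{equation}
Multiply by $\lambda^{n-1}$, with $n\ge1$, and integrate. The left side gives $(n-2k)M_{n,k}/n$. On the right, the exponent $i=n-1-2k-j$ always exceeds $-d$. For $n\le2k$ both sides give zero. For $n>2k$ they agree by Lemmas~\ref{L1} and~\ref{L2}. This proves (\ref{ode}).

The left side of (\ref{ode}) equals $-\lambda^{1-2k}(\lambda^{2k}\mathcal N_k)'$. Integrating from $\lambda$ to infinity gives
\[
\mathcal N_k(\lambda)=w_k\sum_{j=0}^{N-1}\frac{(-1)^jj!}{\lambda^{2k+j}}\Res_s\Res_{\tilde s}\,K_{kj}(s,\tilde s)E_{j+1}(\lambda s\tilde s).
\]
Inserting this in (\ref{ode}) proves (\ref{rhok}).

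\emph{Proof of Theorem~\ref{T3}.} By (\ref{herm}), the coefficient of $b^{2k}$ in $\mathcal C(b)$ is
\[
\mathcal L(\rho)=\int_0^\infty\ln(1+\rho\lambda)\varrho_k\,d\lambda=\int_0^\infty\frac{\rho\,\mathcal N_k}{1+\rho\lambda}\,d\lambda .
\]
The moments of $\psi_{kj}$ of orders $-1,\dots,-2k-j$ vanish by Lemma~\ref{L2}. Partial fractions and the last identity of that lemma then give
\[
\int_0^\infty\frac{\lambda^{-2k-j}\psi_{kj}}{1+\rho\lambda}\,d\lambda=(-\rho)^{2k+j}\,\mathcal I_{kj}(\rho).
\]
Integrating (\ref{ode}) against $\rho/(1+\rho\lambda)$ yields
\[
\rho\mathcal L'-2k\mathcal L=w_k\sum_jj!\,\rho^{2k+j+1}\mathcal I_{kj}(\rho),
\qquad\text{that is,}\qquad
(\rho^{-2k}\mathcal L)'=w_k\sum_jj!\,\rho^j\mathcal I_{kj}(\rho).
\]
As $\rho\to\infty$ we have $\mathcal L=O(\ln\rho)$. Also $\mathcal I_{kj}=O(\rho^{-d}\ln\rho)$, because $\check X_{kj}$ and $\check Z_{kj}$ are $O(a^{d-1})$ at zero. Since $j\le d-3$, we may integrate from $\rho$ to infinity, and we obtain $\mathcal L=-\mathcal C_k$.

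\section{Dependence on the Fading Parameter: Proof of Theorem~\ref{T4}}

\emph{Part (i).} Transposing $H$ exchanges the two ends and preserves $\mathcal C(b)$. We may therefore assume $Q=T$ or $T\propto I$. By (\ref{lap}), the functions $\check X_{kj}$, $\check Z_{kj}$ and $\tilde Z_{kj}$ are nonnegative on $(0,\infty)$. Since $P,Q\ne0$, the first term of (\ref{I}) has a strictly positive integral for $j=0$. It remains to show that $\tilde Y_{kj}(s)\ge0$ for $s>0$. All quantities below refer to $(T,Q)$, and we drop the tildes.

Write $h_k=\sum_\alpha h_\alpha g^\alpha$, where $h_\alpha\ge0$ by (\ref{hpos}). Since $s\,dg_l/ds=-(1-g_l)g_l$ and $|\alpha|=2k$, definition (\ref{Y}) gives $2kY_{kj}=\det g\,\sum_\alpha h_\alpha g^\alpha\,\Upsilon_\alpha$, where
\[
\Upsilon_\alpha=(N_t-j-1)\sum_lc_l\alpha_l+\sum_{l,l'}\alpha_l(c_{l'}-c_l)(1+\alpha_{l'})g_{l'} .
\]
Let $e_j^{ll'}\ge0$ be the elementary symmetric polynomial in the eigenvalues of $T$ with $t_l$ and $t_{l'}$ omitted. Then
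\[
(N_t-j-1)c_l=t_l\sum_{l'\ne l}e_j^{ll'},\qquad c_{l'}-c_l=(t_{l'}-t_l)\,e_j^{ll'} .
\]
Put $x_l=st_lg_l=1-g_l\in(0,1)$. We have $t_l+(t_{l'}-t_l)g_{l'}=t_{l'}g_{l'}/g_l$ and $x_l-x_{l'}=s(t_l-t_{l'})g_lg_{l'}$. Collecting terms by pairs gives
\begin{equation}\label{pairs}
\Upsilon_\alpha=\sum_{l<l'}\frac{e_j^{ll'}}{s\,g_lg_{l'}}\Big[\alpha_lx_{l'}(1-x_{l'})+\alpha_{l'}x_l(1-x_l)-\alpha_l\alpha_{l'}(x_l-x_{l'})^2\Big].
\end{equation}
If $T\propto I$, all $x_l$ are equal, and so $\Upsilon_\alpha\ge0$.

If $Q=T$, single terms may be negative, and we sum over $\alpha$ first. By (\ref{h}),
\[
\sum_k(s^2z)^kh_k=\Pi(z):=\prod_l(1-zx_l^2)^{-1/2}.
\]
Inserting a factor $\alpha_l$ multiplies $\Pi$ by $zx_l^2/(1-zx_l^2)$. Inserting $\alpha_l\alpha_{l'}$, with $l\ne l'$, multiplies it by both such factors. Fix a pair, and call its two values $x\ge y$. The bracket in (\ref{pairs}), summed with weights $(s^2z)^kh_\alpha g^\alpha$, equals
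\begin{multline*}
\Pi(z)\,\frac{zx^2y(1-y)(1-zy^2)+zy^2x(1-x)(1-zx^2)-z^2x^2y^2(x-y)^2}{(1-zx^2)(1-zy^2)}\\
=\Pi(z)\;\frac{zxy\,[x(1-y)+y(1-x)]}{1-zy^2}\;\frac{1-zxy}{1-zx^2}.
\end{multline*}
The last factor equals $1+zx(x-y)/(1-zx^2)$. Every factor therefore has nonnegative Taylor coefficients in $z$. Hence $Y_{kj}(s)\ge0$, and $\mathcal C_k>0$.

The function $\mathcal C(b)$ is continuous on $[0,1]$ by dominated convergence. Monotone convergence then extends (\ref{C}) to $b=1$.

\emph{Part (ii).} We have $A=B=U^\dag DU$, where
\[
D=\diag(1,\sqrt\epsilon),\qquad U=\frac1{\sqrt2}\begin{pmatrix}1&\mathrm i\\1&-\mathrm i\end{pmatrix},\qquad UU^T=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
So $H$ has the same singular values as $D(UGU^T)D$. Denote the entries of $UGU^T$, row by row, by $v_1,v_2,v_3,v_4$. Each is a standard circular Gaussian. The pairs $(v_1,v_4)$ and $(v_2,v_3)$ are independent, and
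\[
\E[v_4\mid v_1]=b\bar v_1,\qquad \E v_2v_3=b,\qquad\E|v_2v_3|^2=1+b^2 .
\]
Put $x=|v_1|^2$, $\delta=1+\rho x$ and $S=|v_2|^2+|v_3|^2$. Then
\[
\det(I+\rho W)=\delta+\epsilon\rho S+\epsilon^2\big(\rho|v_4|^2+\rho^2|v_1v_4-v_2v_3|^2\big).
\]
Expand the logarithm to second order in $\epsilon$. Since $\delta\ge1$, the remainder is at most $\epsilon^3$ times a polynomial in the $|v_l|$, for fixed $\rho$ and $\epsilon\le1$. The means of the terms of order zero and one do not depend on $b$. The coefficient of $\epsilon^2$ is
\[
\rho|v_4|^2+\rho^2\,\frac{|v_2v_3|^2-2\,\mathrm{Re}(v_1v_4\bar v_2\bar v_3)}{\delta}-\frac{\rho^2S^2}{2\delta^2}.
\]
We have $\E S^2=6+2b^2$. Since $x$ is exponentially distributed, integration by parts gives $\E[x/\delta]=\E\delta^{-2}$. Therefore
\[
\mathcal C(b)-\mathcal C(0)=\epsilon^2\rho^2b^2\,\E\big[\delta^{-1}-3\delta^{-2}\big]+O(\epsilon^3).
\]
Finally, $\E\delta^{-1}\ge\ln(1+\rho)/(e\rho)$ and $\E\delta^{-2}\le1/\rho$. The leading term is thus positive when $b>0$ and $\ln(1+\rho)>3e$.

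\end{document}
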